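# Learning Monotone DNF Formulae by Shrinking Positive Examples

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Kučera, Marchetti-Spaccamela, and Protasi that monotone $d$-term DNF formulae are properly learnable from positive examples under bounded product distributions. The learner shrinks each example greedily and keeps the results that recur. The same argument shows that logarithmically many examples suffice.

## 1. Introduction

In the model of Valiant (1984), the difficulty of a learning problem can depend on the form required of the answer. For fixed $d$, a DNF formula with $d$ terms can be learned under any distribution if the answer may be a CNF formula. If the answer must itself have $d$ terms (*proper* learning), the problem is NP-hard, even for monotone formulae (Pitt and Valiant, 1988).

Kučera, Marchetti-Spaccamela, and Protasi (1994, Theorems 3.10 and 3.11) showed that this obstacle disappears for monotone formulae when the $n$ variables are independent, each true with an unknown probability in $[c,1-c]$. For fixed $c$ and $d$, their learner uses $O(n(dc^{-(d-1)})^2/\varepsilon)$ positive examples and time $O(n^{d+1}/\varepsilon)$. With probability $1-o(1)$ it returns an $\varepsilon$-approximation made of terms of the target.

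Related results for monotone formulae are due to Ohguro and Maruoka (1990) and Sakai and Maruoka (1992, 2000). Negated variables are allowed by Flammini *et al.* (1992) and Liśkiewicz *et al.* (2017). These papers assume a uniform distribution or a bound on the ratio between the probabilities of two examples, and under a product distribution this ratio can be exponential. Sakai *et al.* (1999) give a polynomial time proper learner for arbitrary functions of $d$ terms under a class of distributions that includes bounded product distributions. The 1994 proof is the only one we know of the full statement above, with its resource bounds, and it is the only one with which we have made a detailed comparison.

The difficulty in that proof is that a candidate term may be a proper subset of a true term, and so may accept negative examples. To remove such candidates, an inference procedure is run at two scales, each output is pruned, and the two outputs are intersected. The analysis takes four probabilistic lemmas and follows terms across several thresholds of probability.

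In this paper we use a different algorithm, in which every candidate *contains* a true term. Since the candidates are also minimal, one that recurs often is very likely to *equal* a true term. One sample and one threshold suffice, and terms need not be classified by their probabilities. We recover the time and confidence bounds above with $\lceil 2dn/\varepsilon\rceil$ examples, without knowledge of $c$. Another choice of the threshold gives confidence $1-\theta$ with $O(\log(n/\theta)/\varepsilon)$ examples.

The ingredients are known. We keep the clauses consistent with the sample, as Valiant (1984) does, and use the fact that a $d$-term DNF formula is a $d$-CNF formula (Pitt and Valiant, 1988). Shrinking a positive example is the usual way to find a term with queries (Valiant, 1984; Angluin, 1988); here the clauses answer the queries. The closest method is that of Liśkiewicz *et al.* (2017), who also extract candidate terms from a learned CNF formula. Inequality (1) below is the use of independence made by Kučera *et al.*, and a similar union bound over surviving clauses appears in Feng *et al.* (2025). The last step is an Occam argument (Blumer *et al.*, 1987) with Chernoff's exponential moment method. Our contribution is the selection of candidates by repetition and the short analysis it permits. The proofs assume none of the cited results.

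## 2. Definitions

We identify an assignment to $x_1,\dots,x_n$ with the set of variables it makes true. A *term* is a nonempty set of variables. A *monotone $d$-term DNF formula* $f$ is a family of at most $d$ terms, and $f(X)=1$ if and only if $X$ contains one of them. A *subformula* is a subfamily; the empty one is identically false.

Fix such a formula $f$ with at least one term. Let $D$ be the distribution of a random set $E$ that contains each variable $v$ independently with probability $\pi_v\in[c,1-c]$, where $0<c\le 1/2$. Write $\mathrm{Prob}^+$ and $\mathrm{Prob}^-$ for probability under $D$ conditioned on $f=1$ and on $f=0$, respectively. The learner knows $n$ and $d$, but not the $\pi_v$, and receives independent *positive examples* with law $\mathrm{Prob}^+$.

**Definition 2.1.** A formula $g$ is an *$\varepsilon$-approximation* of $f$, where $0<\varepsilon<1$, if $\mathrm{Prob}^+(g=0)<\varepsilon$ and $\mathrm{Prob}^-(g=1)<\varepsilon$.

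We need just one property of $D$. Let $T$ be a term of $f$ and let $A$ be a set of variables disjoint from $T$. The event $T\subseteq E$ implies $f(E)=1$, and under $D$ it is independent of the variables in $A$. Hence

$$
\mathrm{Prob}^+(E\cap A=\varnothing\mid T\subseteq E)=\prod_{v\in A}(1-\pi_v)\ \ge\ c^{|A|}. \tag{1}
$$

## 3. Learning $d$-Term Monotone DNF Formulae under Product Distributions

**Definition 3.1.** Given positive examples $E_1,\dots,E_m$, a *clause* is a set of at most $d$ variables that meets every $E_i$. A set of variables is *safe* if it meets every clause.

Every example is safe, and so is every superset of a safe set. The algorithm deletes variables from each example for as long as it stays safe, and returns the sets that it reaches at least $s$ times. The positive integer $s$ is a parameter; $s=n$ gives the theorem of Kučera *et al.*

**Algorithm 3.2.**

> **begin**
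> $m:=\lceil 2ds/\varepsilon\rceil$;
> draw positive examples $E_1,\dots,E_m$ and list the clauses;
> **for** $i:=1$ **to** $m$ **do begin**
> &emsp; $U_i:=E_i$;
> &emsp; **for** each $v\in E_i$ **do if** $U_i\setminus\{v\}$ is safe **then** $U_i:=U_i\setminus\{v\}$;
> **end**;
> **return** the family $g$ of sets occurring at least $s$ times in $U_1,\dots,U_m$;
> **end**.

Each final $U_i$ is a *minimal* safe set. Indeed, if $v$ was kept, then a superset of the final $U_i\setminus\{v\}$ was found unsafe, so no subset of $U_i\setminus\{v\}$ is safe.

The correctness proof uses the following fact and a partial converse.

**Fact 3.3.** *Every safe set contains a term of $f$.*

*Proof.* If $X$ contains no term, choose from each term a variable outside $X$. At most $d$ variables are chosen, and they form a clause because every example contains a term. This clause is disjoint from $X$. ∎

**Lemma 3.4.** *With probability at least $1-dn^d(1-c^d)^s$, every term of $f$ that is contained in $E_i$ for at least $s$ indices $i$ is safe.*

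*Proof.* Fix a term $T$ and condition on the set $I=\{i: T\subseteq E_i\}$, where $|I|\ge s$. The examples $E_i$, $i\in I$, are then independent with law $\mathrm{Prob}^+(\,\cdot\mid T\subseteq E)$. If $T$ is unsafe, some nonempty set $A$ of at most $d$ variables, disjoint from $T$, meets all of them. There are at most $n^d$ choices of $A$, and by (1) each does so with probability at most $(1-c^d)^s$. Average over $I$ and sum over the terms. ∎

**Theorem 3.5.** *With probability at least*

$$
1-dn^d(1-c^d)^s-(2/e)^{ds},
$$

*the output $g$ of Algorithm 3.2 is a subformula of $f$ with $\mathrm{Prob}^+(g=0)<\varepsilon$. In that case $g$ has at most $d$ terms, accepts no negative example, and is an $\varepsilon$-approximation of $f$.*

*Proof.* Suppose that the event of Lemma 3.4 holds. Order the terms of $f$, and let $T_i$ be the first term contained in $U_i$. It exists by Fact 3.3, and $T_i\subseteq U_i\subseteq E_i$. Call a term *frequent* if it occurs at least $s$ times in $T_1,\dots,T_m$.

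If $T_i$ is frequent, then it is safe, so $U_i=T_i$ by minimality. Thus every frequent term belongs to $g$. Conversely, if $U_i$ belongs to $g$, then $T_i$ is frequent because $U_i$ determines $T_i$, and again $U_i=T_i$. So $g$ consists exactly of the frequent terms. Each other term occurs at most $s-1$ times among the $T_i$. Hence $g$ is a subformula that rejects at most $d(s-1)$ of the $m$ examples.

It remains to bound the unconditional probability that some inaccurate subformula rejects so few. Fix a subformula $h$ with $p=\mathrm{Prob}^+(h=0)\ge\varepsilon$, and let $N$ be the number of examples it rejects. Markov's inequality, applied to $2^{-N}$, gives

$$
\mathrm{Prob}\bigl(N\le d(s-1)\bigr)\le 2^{d(s-1)}(1-p/2)^m\le 2^{d(s-1)}e^{-ds}.
$$

There are at most $2^d$ subformulae, so the sum over $h$ is at most $(2/e)^{ds}$. ∎

We finish by counting the resources and choosing $s$.

**Theorem 3.6.** *Fix $c$ and $d$. Algorithm 3.2 returns a subformula of $f$ that $\varepsilon$-approximates $f$ within the following bounds.*

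(i) *For $s=n$, it uses $\lceil 2dn/\varepsilon\rceil$ positive examples and time $O(n^{d+1}/\varepsilon)$, and succeeds with probability $1-e^{-\Omega(n)}$, uniformly in $f$, $D$, and $\varepsilon$.*

(ii) *For $0<\theta<1$ and $s=\lceil 2c^{-d}\ln(2dn^d/\theta)\rceil$, it uses $O(\log(n/\theta)/\varepsilon)$ positive examples and time $O(n^d\log(n/\theta)/\varepsilon)$, and succeeds with probability at least $1-\theta$.*

*Proof.* Listing the clauses and indexing them by their variables takes time $O(mn^d)$. Since the current $U_i$ is safe, the deletion of $v$ need only be tested against the clauses containing $v$, of which there are at most $n^{d-1}$. All the shrinking therefore takes time $O(mn^d)$. Repetitions are counted by radix sorting the $U_i$ as $n$-bit strings, in time $O(mn)$. The total is $O(mn^d)$, which gives both time bounds.

The probabilities come from Theorem 3.5. In (i), both failure terms are exponentially small in $n$. In (ii), the first is at most $dn^de^{-c^ds}\le\theta/2$. The second is at most $e^{-s/4}\le\theta/2$, because $\ln(e/2)>1/4$ and $s\ge4\ln(2/\theta)$. ∎

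*Remark.* The 1994 proof also shows that, if no term of $f$ contains another, every term $T$ with $\mathrm{Prob}^+(T\subseteq E)\ge\varepsilon/d$ is found. This too can be recovered. Choose a variable outside $T$ from each other term. By (1), a positive example contains $T$ and no other term with probability at least $\varepsilon'=\varepsilon c^{d-1}/d$. So every subformula that $\varepsilon'$-approximates $f$ includes $T$, and Theorem 3.6(i) with accuracy $\varepsilon'$ stays within the original sample and time bounds.
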